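# Gated Linear Networks Match Bounded-Time Backpropagation in High-Dimensional Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gated Linear Network (GLN) has fixed random gates, and each of its neurons solves its own convex problem. It is therefore usually regarded as unable to learn features. We prove that in high dimension a GLN learns whatever backpropagation learns with a fully connected network of bounded size in a bounded number of steps. All neurons update simultaneously, one example at a time, and no signal travels backwards. After $O(d)$ rounds in dimension $d$, a single GLN earns within $\varepsilon$ per round of every such backpropagation agent. This holds for every sub-Gaussian context distribution on the sphere, every reward function, and almost every initialization after a layerwise rescaling. A converse identifies the exact power of these networks. As a consequence, GLNs learn in $O(d)$ rounds reward functions for which every kernel method needs $\Omega(d^k)$, for any fixed $k$. The constants do not depend on $d$ or on the problem, but they are very large.

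## 1 Introduction

Neural contextual bandit algorithms are used in the hope that they will find good features of a high-dimensional context. Most are trained by backpropagation [4]. Sezener et al. [1] replaced backpropagation by a Gated Linear Network [2, 3], whose gates are random halfspaces that never move and whose neurons each predict the reward by online convex optimization. Their algorithm had a better mean rank than nine baselines, most of them deep networks.

Existing theory does not explain how such a network can compete. The universality theorem for GLNs [2], on which the analysis in [1] rests, is asymptotic and does not control the dependence on the dimension. Kernel methods are universal too, and the standard guarantees for neural bandits treat the network as a kernel [5]. What sets backpropagation apart is that it learns from $O(d)$ examples certain functions for which kernels need $d^k$ [6, 7]. Analyses of networks with fixed gates have concerned shallow models or globally trained weights [8, 9, 10].

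Another line of work asks whether local rules can replace backpropagation. Predictive coding approximates it by means of feedback connections [11]. Rules without feedback match it in the kernel regime [12]. The closest result to ours is that of Abbe et al. [14], who show that layerwise coordinate descent on a network with quadratic activations learns staircase functions of independent bits. A GLN has no activation that could multiply two learned signals.

In this work we show that a GLN loses only constant factors against bounded-time backpropagation, with no structural assumption on the rewards (Theorems 6 and 7). The initial weights do not encode the algorithm being matched, as they do in emulation results such as [13]. One network matches all architectures, losses, step sizes and smooth exploration policies of a given size.

The proof starts from the link between halfspace gates and SimHash [15], which [1] used for counting. In high dimension this link turns each local update into a linear function of the context. The difficulty is that a synapse multiplies the same signal from which it learns. Our key step shows that combinations of neurons undo this symmetry, so that a feature learned from one signal can multiply any other.

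## 2 Background

**Gated Linear Networks.** We describe GLNs in terms of logits. Let $\sigma$ be the sigmoid, and let $\operatorname{clip}$ be the projection onto $[-M,M]$ for a fixed $M\ge1$. A neuron receives the outputs $v_1,\dots,v_J$ of the previous layer and returns

$$p(x)=\operatorname{clip}\Big(\sum_i W_i(x)\,v_i(x)\Big).$$

The weights $W_i(x)$ depend on the context only through gates $g_b(x)=\operatorname{sign}\langle\omega_b,x\rangle$, $b=1,\dots,B$, with independent standard Gaussian $\omega_b$. The neuron predicts the reward by $\sigma(p)$ and takes gradient steps on its own logarithmic loss.

**Contexts and rewards.** There are $K$ actions. Contexts are i.i.d. from a distribution $\mu$ on the sphere of radius $\sqrt d$ satisfying

$$\|\langle w,x\rangle\|_{L^q(\mu)}\le\kappa\sqrt q\,\|w\|\qquad\text{for all }w\in\mathbb R^d,\ q\ge2.\tag{1}$$

Examples are the uniform distributions on the sphere and on $\{\pm1\}^d$, distributions with bounded density relative to these, and mixtures of them. We assume neither isotropy nor independent coordinates.

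Action $a$ yields a Bernoulli reward with mean $Q_a(x)$, where $Q_a$ is any measurable function into $[0,1]$. We call $(d,\mu,Q)$ a *problem*. The value of a policy is $V(\pi)=\mathbb E\sum_a\pi_a(x)Q_a(x)$.

Two operators on $L^2(\mu)$ appear throughout:

$$\mathsf E h=\mathbb E[h(x')],\qquad (\mathsf H h)(x)=\big\langle\mathbb E[x'h(x')],\,x\big\rangle .$$

By (1), $\|\mathbb E[xh]\|\le\sqrt2\kappa\|h\|_{L^2}$. Hence both operators map $L^2$ into every $L^q$, with norms bounded independently of $d$.

**Gradient learners.** Our comparison class is a population version of the general first-order methods of [17]. Call $\varphi:\mathbb R^k\to\mathbb R$ *$m$-regular* if $|\varphi(0)|\le m$ and

$$|\varphi(z)-\varphi(z')|\le m(1+\|z\|+\|z'\|)^m\|z-z'\|.$$

A *gradient learner of size $m$* starts from initial vectors $u_1,\dots,u_m$ of norm at most $m$. Writing $z_k=\langle u_k,x\rangle$, it computes

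$$u_k=\mathbb E\Big[x\Big(\varphi_{k0}(z_{<k})+\sum_aQ_a(x)\,\varphi_{ka}(z_{<k})\Big)\Big],\qquad k=m+1,\dots,2m,\tag{2}$$

and outputs $\psi(z)=\psi(z_1,\dots,z_{2m})$. The functions $\varphi_{ka}$ and $\psi$ are $m$-regular and may depend on the problem in any way. By induction, every $\|u_k\|$ is bounded in terms of $m,\kappa,K$.

**Proposition 1 (backpropagation).** *Consider an agent with first-layer matrix $U\in\mathbb R^{h\times d}$ and further parameters $\zeta$, where $h$ and the dimension of $\zeta$ are fixed. Let its predictions, action probabilities and losses be fixed smooth functions of $(Ux,\zeta)$ which, with their first two derivatives, grow at most polynomially. Let $\zeta$ and the rows of $U$ start with bounded norms. Let the agent take a fixed number of gradient steps of bounded step size, using exact expected gradients under its current policy.*

*Then all its predictions and action probabilities are outputs of gradient learners whose size does not depend on the problem.*

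This includes deep networks with tanh, softplus or polynomial activations, ensembles of them, and softmax policy gradient.

## 3 The Algorithm

**Neurons.** In [1] a neuron stores one weight vector for each pattern of gate bits. We use many gates per neuron, so we let the weights be additive in the bits, as in the dendritic variant of GLNs [16]:

$$W_i(x)=w_{i0}+\sum_{b=1}^Bw_{ib}\,g_b(x).$$

Every neuron is assigned an action and reads the whole previous layer. It has a parameter vector $\theta=(A,\alpha,\eta)\in\mathbb R^J\times\mathbb R_{>0}^J\times\mathbb R_{>0}^J$ of initial weights and learning rates. Layer $l$ also has a scale $\rho_l>0$.

A neuron in layer $l$ starts from $w_{i0}=\rho_lA_i$ and $w_{ib}=0$. When its action is played in context $x$ and yields reward $r$, it applies the usual local update, with step sizes set for $n$ training rounds:

$$
\begin{aligned}
w_{i0}&\leftarrow w_{i0}+\frac{K\rho_l\alpha_i}{n}\,\big(r-\sigma(p(x))\big)\,v_i(x),\\
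w_{ib}&\leftarrow w_{ib}+\frac{\pi d}{2B}\cdot\frac{K\rho_l\eta_i}{n}\,\big(r-\sigma(p(x))\big)\,v_i(x)\,g_b(x).
\end{aligned}\tag{3}
$$

**Network.** Layer 0 consists of the constant $1$ and the base predictions $\operatorname{clip}(\rho_0z_k)$, $k\le m$. Thus the GLN shares the initial vectors of the learners with which it is compared. If these vectors are random, an independent draw gives the loss and reward guarantees below in expectation. They may also be zero.

Put $J_0=m+1$. Layer $l$ has $\binom{3J_{l-1}+2}{2}$ neurons per action, and $J_l$ is its total width. We call the parameters *generic* if, for each layer and action, no nonzero polynomial of degree at most two vanishes at the parameter vectors of all the corresponding neurons. Almost every choice is generic, since the relevant Vandermonde determinants are nonzero polynomials. The condition does not involve $d$ or the data.

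**Policy.** Let $\mathbf p(x)$ be the vector of outputs of layer $L$. The output layer forms scores $s(x)=\beta\,\mathbf p(x)\in\mathbb R^K$ and plays their Euclidean projection $\Pi s(x)$ onto the simplex $\Delta$. It is trained on the convex loss

$$-Kr\,s_a(x)+\sqrt K\operatorname{dist}(s(x),\Delta),\tag{4}$$

where $a$ is the action played. The distance penalty follows [21].

> **Algorithm 1.**
> 1. For $n$ rounds, play uniformly at random and update all layers by (3).
> 2. Freeze these layers. For $n$ more rounds, play uniformly at random and update $\beta$ by online subgradient descent on (4), projected onto $\|\beta\|_F\le R$. Keep the running average $\bar\beta$.
> 3. From then on, draw the action from $\hat\pi(x)=\Pi\,\bar\beta\,\mathbf p(x)$.

No example is stored or revisited.

## 4 High-Dimensional Convergence

We state the results here and prove them in the Appendix. Throughout, $K,\kappa,m,M$ are fixed. An *instance* is a problem together with a gradient learner of size $m$. Constants never depend on the instance, and in particular not on $d$.

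The gates enter (3) through the kernel $\frac{\pi d}{2B}\sum_bg_b(x)g_b(x')$. Let $\mathsf H_B$ be the corresponding operator on $L^2(\mu)$. We first show that it is close to $\mathsf H$.

**Lemma 2 (hashing lemma).** *If $B\ge2$ and $d\log B\le B$, then*

$$\mathbb E\|\mathsf H_B-\mathsf H\|_{\rm op}\le C\Big(d^{-1/2}+\sqrt{d\log B/B}\Big).$$

This suggests a deterministic *limit network*, indexed by time $t\in[0,1]$ and with the same layer 0. A limit neuron for action $a$ in layer $l$ satisfies

$$
\bar p(t)=\operatorname{clip}\Big(\sum_i\bar W_i(t)\bar v_i(t)\Big),\qquad
\bar W_i(t)=\rho_lA_i+\rho_l\int_0^t(\alpha_i\mathsf E+\eta_i\mathsf H)\big[\bar v_i\,(Q_a-\sigma(\bar p))\big](\tau)\,d\tau.\tag{5}
$$

Since $|\bar v_i|\le M$, this is a globally Lipschitz differential equation in $L^2(\mu)^J$, and it has a unique solution. Write $p(t)$ for the actual neuron after $\lfloor nt\rfloor$ rounds.

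**Proposition 3 (convergence of GLN).** *Fix the depth, parameters and scales. As $d$, $n/d$ and $B/(d\log d)$ tend to infinity,*

$$\sup_{t\le1}\mathbb E\|p(t)-\bar p(t)\|_{L^2(\mu)}^2\to0$$

*for every neuron, uniformly over instances.*

Next we determine what the limit network computes. A *trajectory* $h$ assigns a function $h(t,x)$ to each instance, such that

$$\|h\|_q:=\sup_{\rm instances}\ \sup_{t\le1}\|h(t)\|_{L^q(\mu)}<\infty\qquad\text{for all }2\le q<\infty.$$

Limits of trajectories are taken in all these norms. For $\mathsf M\in\{\mathsf E,\mathsf H\}$ define

$$\Phi_{\mathsf M}(f,h)(t)=f(t)\int_0^t\mathsf M[f(\tau)h(\tau)]\,d\tau .$$

By Hölder's inequality this operation is continuous. It is the basic operation of a synapse, and the signal $f$ occurs in it twice.

Let $F_0$ be the real span of $1,z_1,\dots,z_m$. Let $F_{k+1}$ be spanned by $F_k$ and all $\Phi_{\mathsf M}(f,h)$ with $f\in F_k$ and $h\in F_k\cup\{Q_1,\dots,Q_K\}$. These spaces do not depend on the network.

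We say that a statement holds *for rapidly decreasing scales* if it holds for all sufficiently small $\rho_0$, then all $\rho_1$ sufficiently small given $\rho_0$, and so on.

**Lemma 4 (spanning lemma).** *Let the parameters be generic, and let $h\in F_k$, $q\ge2$ and $\delta>0$. For rapidly decreasing scales, some real linear combination of the limit neurons of layer $2k$ is within $\delta$ of $h$ in $\|\cdot\|_q$.*

The next lemma is the key step. It shows that the repeated argument of $\Phi$ is no restriction.

**Lemma 5 (multiplication lemma).** *For every $\delta>0$ there are $k$, trajectories $h_1,\dots,h_N\in F_k$ and a constant $C$ such that every instance admits $c_1,\dots,c_N\in[-C,C]$ with*

$$\Big\|\psi(z)-\sum_ic_ih_i(1)\Big\|_{L^2(\mu)}\le\delta .$$

Together these results place every gradient learner near the span of the last layer.

**Theorem 6 (representation error).** *For every $\varepsilon>0$ there is a depth $L$ with the following property. For generic parameters and rapidly decreasing scales there are constants $R$ and $C$ such that, whenever*

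$$d\ge C,\qquad n\ge Cd,\qquad B\ge Cd\log d,$$

*every instance admits a deterministic vector $\beta$ with $\|\beta\|\le R$ and*

$$\mathbb E\big\|\langle\beta,\mathbf p\rangle-\psi(z)\big\|_{L^2(\mu)}^2\le\varepsilon^2 .$$

*Here $\mathbf p$ is the last layer after Step 1, and the expectation is over the gates and the $n$ training rounds.*

It remains for the output layer to find a good $\beta$, which is a convex problem of constant dimension.

**Theorem 7 (regret).** *For every $\varepsilon>0$, the depth, scales and constants in Theorem 6 can be chosen so that the following hold on every problem with $d\ge C$.*

*(a) Let $\pi$ be any policy whose action probabilities are outputs of gradient learners of size $m$. Then $\mathbb E\,V(\hat\pi)\ge V(\pi)-\varepsilon$. With $n=\lceil Cd\rceil$, Algorithm 1 therefore satisfies*

$$T\,V(\pi)-\mathbb E\sum_{t=1}^Tr_t\ \le\ 2\lceil Cd\rceil+\varepsilon T\qquad\text{for all }T.$$

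*(b) Suppose Step 2 instead trains a linear output neuron to predict the reward of an action, under the squared loss or the logarithmic loss of a logit. Its expected loss exceeds that of any gradient learner of size $m$ by at most $\varepsilon$.*

By Proposition 1, the policy $\pi$ may come from any backpropagation agent of the given size, with hyperparameters tuned to the problem. The GLN uses $O(d\log d)$ trainable weights.

Finally, the comparison class cannot be enlarged in this regime.

**Proposition 8 (converse).** *Fix the depth, parameters, scales, $R$ and $\varepsilon$. There is $m'$ such that, on every problem, each function $\langle\beta,\bar{\mathbf p}(1)\rangle$ with $\|\beta\|\le R$ is within $\varepsilon$ in $L^2(\mu)$ of the output of a gradient learner of size $m'$.*

## 5 Comparison with Fixed Features

Let $\mu$ be uniform on $\{\pm1\}^d$, and let $i_1,\dots,i_k$ be unknown distinct indices. Take two actions, one of which has the staircase reward of [14]:

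$$Q_1(x)=\frac12+\frac1{2k}\sum_{j=1}^kx_{i_1}\cdots x_{i_j},\qquad Q_2(x)=\frac12 .$$

**Corollary 9 (separation from kernels).** *Fix $k$ and $\varepsilon$.*

*(a) For all large $d$, a GLN with zero initial vectors learns $Q_1$ to expected squared error $\varepsilon$ in $O(d)$ rounds. Algorithm 1 has regret at most $O(d)+\varepsilon T$ against the optimal policy.*

*(b) Let the indices be uniformly random. Any predictor lying in a possibly random $N$-dimensional space of functions that is independent of the indices has expected squared error at least*

$$\frac1{4k^2}\Big(1-N\Big/\binom dk\Big).$$

A kernel predictor after $N$ rounds lies in the span of the kernel sections at the observed contexts, whichever actions were played. Part (b) therefore applies to every kernel, including neural tangent kernels. Its proof is the standard dimension argument [6, 24].

In part (a) the only nonzero input to the network is the constant $1$. The context enters through the frozen random gates alone.

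## 6 Discussion

Fixed gates and local convex learning do not prevent a network from learning features. In the regime of $O(d)$ examples studied here, GLNs have exactly the power of gradient learners, a class that contains bounded-time backpropagation.

The result concerns the dependence on dimension and is not a practical prescription. The widths grow doubly exponentially with the depth, the scales are small, and we give no explicit bounds on $L$, $R$ or $C$. The comparison class has a fully connected first layer, and its size and training time do not grow with $d$.

Our network keeps the gates, loss, clipping and online local updates of [1]. It differs in using additive branches, generic initial weights and learning rates, and hidden layers shared between actions. It also explores uniformly, so we make no claim about the pseudocount bonus of [1]. The main open question is whether a generic GLN can match backpropagation with overhead polynomial in the number of gradient steps.

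## Broader Impact

This work is theoretical. It suggests that learning hardware without a backward pass need not give up feature learning. It also shows that fixing the gates does not stop a model from discovering interactions between sensitive attributes.

## Appendix A. Proofs

### Proof of Proposition 1

Let $\ell_{a,r}(Ux,\zeta)$ be the loss for action $a$ and reward $r$. The expected gradient with respect to row $i$ of $U$ is

$$\mathbb E\Big[x\sum_a\pi_a\big((1-Q_a)\,\partial_i\ell_{a,0}+Q_a\,\partial_i\ell_{a,1}\big)\Big],$$

where $\pi_a$ and $\partial_i\ell_{a,r}$ are evaluated at $(Ux,\zeta)$.

Take the $u_k$ to be the initial rows, padded with zeros, followed by these gradients. Suppose that the earlier $u_k$ and the current $\zeta$ are bounded. Then $Ux$ is a linear function of the earlier $z_k$ with bounded coefficients, so the display has the form (2) with regular $\varphi_{ka}$.

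By (1), functions of $Ux$ with polynomial growth have bounded moments. Hence the new gradients for $U$ and $\zeta$ are bounded, which completes the induction. Predictions and action probabilities are regular functions of the $z_k$ for the same reason. ∎

### Proof of Lemma 2

The SimHash identity [15] gives $\mathbb E\,g_b(x)g_b(x')=\frac2\pi\arcsin(\langle x,x'\rangle/d)$. So $\mathbb E\mathsf H_B$ has kernel $d\arcsin(\langle x,x'\rangle/d)$, while $\mathsf H$ has kernel $\langle x,x'\rangle$.

We have $|\arcsin y-y|\le|y|^3$ on $[-1,1]$. Applying (1) with $w=x'$ gives

$$\|\mathbb E\mathsf H_B-\mathsf H\|_{\rm HS}\le d^{-2}\,\|\langle x,x'\rangle\|_{L^6(\mu\otimes\mu)}^3\le(\sqrt6\kappa)^3d^{-1/2}.$$

Since $\|\mathsf H\|_{\rm op}\le2\kappa^2$, it follows that $\|\mathbb E\mathsf H_B\|_{\rm op}\le C$.

We use Rudelson's inequality [22] in its dimension-free form [23]. If $Y_1,\dots,Y_B$ are i.i.d. in a separable Hilbert space with $\|Y_b\|\le D$, and $\delta=D\sqrt{\log B/B}$, then

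$$\mathbb E\Big\|\frac1B\sum_bY_b\otimes Y_b-\mathbb E\,Y_1\otimes Y_1\Big\|_{\rm op}\le C\big(\delta\,\|\mathbb E\,Y_1\otimes Y_1\|_{\rm op}^{1/2}+\delta^2\big).$$

Apply it to $Y_b=\sqrt{\pi d/2}\,g_b\in L^2(\mu)$. ∎

### Proof of Proposition 3

The number of neurons is fixed. By Lemma 2 and Markov's inequality, there is $\gamma\to0$ such that, with probability tending to one, $\|\mathsf H_B-\mathsf H\|_{\rm op}\le\gamma$ for every neuron. All outputs are bounded by $M$, so we may condition on gates with this property. In this proof $\|\cdot\|$ is the $L^2$ norm over the training data and a fresh context.

We argue by induction on the layer. Layer 0 has no error. Fix a later neuron and put

$$\nu=\sup_t\max_i\|v_i(t)-\bar v_i(t)\|,\qquad e(t)=\sum_i\|W_i(t)-\bar W_i(t)\|.$$

The bracket in (5) is bounded by $M$, so the $L^4$ norm of $\bar W_i(t)$ is bounded. The $L^4$ norm of $v_i-\bar v_i$ is at most $\sqrt{2M\nu}$. From $W_iv_i-\bar W_i\bar v_i=(W_i-\bar W_i)v_i+\bar W_i(v_i-\bar v_i)$ we get

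$$\|p(t)-\bar p(t)\|\le Me(t)+C\sqrt\nu.\tag{6}$$

Actions are uniform, so by (3) the conditional mean of one increment of $W_i$ is

$$\frac{\rho_l}{n}(\alpha_i\mathsf E+\eta_i\mathsf H_B)\big[v_i(Q_a-\sigma(p))\big].$$

The second moment of the increment in $L^2(\mu)$ is at most $C(1+\|\mathsf H_B\|_{\rm HS}^2)/n^2$. Since $\operatorname{tr}\mathsf H_B=\pi d/2$,

$$\|\mathsf H_B\|_{\rm HS}^2\le\operatorname{tr}(\mathsf H_B)\,\|\mathsf H_B\|_{\rm op}\le Cd.$$

The martingale part of $W_i(t)$ therefore has norm at most $C\sqrt{d/n}$.

Write the sum of the conditional means as an integral up to time $\lfloor nt\rfloor/n$. Extending it to time $t$ costs $C/n$, and replacing $\mathsf H_B$ by $\mathsf H$ costs $C\gamma$. Subtracting (5), and using (6) and $\nu\le2M$, we obtain

$$e(t)\le C\int_0^te(\tau)\,d\tau+C\big(\sqrt\nu+\gamma+\sqrt{d/n}\big).\tag{7}$$

By induction $\nu\to0$. Grönwall's inequality and (6) finish the proof. ∎

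### Proof of Lemma 4

We read Taylor coefficients off a layer by linear combinations, much as iterated integrals are read off a random reservoir in [19].

Let $E_l$ be the real span of the limit neurons of layer $l$. Fix $\rho_0,\dots,\rho_{l-1}$, and let $v_1,\dots,v_J$ be the limit neurons of layer $l-1$.

*Step 1: expansion of a neuron.* Let $\bar p[\theta]$ be the solution of (5) for action $a$ with parameter vector $\theta$ and scale $1$. The neurons of layer $l$ for that action are $\bar p_j=\bar p[\rho_l\theta_j]$. All error bounds below hold in every norm $\|\cdot\|_q$ as $\theta\to0$. We use

$$|\operatorname{clip}(y)-y|\le|y|^3,\qquad|\sigma(y)-\tfrac12-\tfrac y4|\le|y|^3.$$

By (5), $\bar W_i=O(\|\theta\|)$, so $\sigma(\bar p)=\frac12+O(\|\theta\|)$. Substituting this into (5) gives $\bar p=P_1(\theta)+O(\|\theta\|^2)$, where

$$P_1(\theta)=\sum_iA_iv_i+\sum_i(\alpha_i\Phi_{\mathsf E}+\eta_i\Phi_{\mathsf H})\big(v_i,\,Q_a-\tfrac12\big).$$

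Substituting once more gives

$$\bar p[\theta]=P_1(\theta)-\frac14\sum_i(\alpha_i\Phi_{\mathsf E}+\eta_i\Phi_{\mathsf H})\big(v_i,\,P_1(\theta)\big)+O(\|\theta\|^3).\tag{8}$$

*Step 2: extraction of coefficients.* By genericity, every linear functional on polynomials of degree at most two has the form $G\mapsto\sum_j\lambda_jG(\theta_j)$. A coefficient of degree $e\le2$ in (8) therefore equals

$$\rho_l^{-e}\sum_j\lambda_j\bar p_j+O(\rho_l),$$

with real $\lambda_j$ independent of $\rho_l$. Apply this to the coefficients of $A_i$, $\alpha_i$, $\eta_i$, $\alpha_iA_{i'}$ and $\eta_iA_{i'}$. As $\rho_l\to0$, the following are limits of elements of $E_l$:

- (i) every element of $E_{l-1}$;
- (ii) $\Phi_{\mathsf M}(v_i,h)$, for every neuron $v_i$ of layer $l-1$ and every $h\in E_{l-1}\cup\{Q_a-\frac12:a\le K\}$.

*Step 3: general first arguments.* Let $f=\sum_iA_iv_i\in E_{l-1}$, and let $h$ be as in (ii). The map $\theta\mapsto\Phi_{\mathsf M}(P_1(\theta),h)$ is a quadratic polynomial whose value at $(A,0,0)$ is $\Phi_{\mathsf M}(f,h)$. By genericity there are real $\lambda_j$ with

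$$\Phi_{\mathsf M}(f,h)=\sum_j\lambda_j\Phi_{\mathsf M}(P_1(\theta_j),h)=\lim_{\rho_l\to0}\ \rho_l^{-2}\sum_j\lambda_j\Phi_{\mathsf M}(\bar p_j,h').$$

Here $h'=h$ if $h=Q_a-\frac12$, and otherwise $h'\in E_l$ is the approximation to $h$ from (i). The limit uses $\bar p_j/\rho_l\to P_1(\theta_j)$.

For each fixed $\rho_l$, apply (ii) to layer $l+1$. It shows that the last sum is a limit of elements of $E_{l+1}$ as $\rho_{l+1}\to0$.

*Step 4: induction on $k$.* The case $k=0$ holds because $\operatorname{clip}(\rho_0z_i)/\rho_0\to z_i$.

Since $1\in F_k$, replacing $Q_a$ by $Q_a-\frac12$ does not change $F_{k+1}$. Given a generator $\Phi_{\mathsf M}(f,h)$, use the induction hypothesis to approximate those of its arguments that lie in $F_k$ by elements of $E_{2k}$, in the norm $\|\cdot\|_{2q}$. By Hölder's inequality this changes the generator arbitrarily little in $\|\cdot\|_q$. Then apply Step 3 with $l=2k+1$.

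Elements of $F_k$ itself are carried forward by two uses of (i). Every element of $F_{k+1}$ is a finite combination of these two kinds. ∎

### Proof of Lemma 5

Call a real number that depends on the instance, and is bounded over all instances, a *coefficient*. Let $\mathcal W$ be the closure of the finite combinations of elements of $\bigcup_kF_k$ with such coefficients. By expanding and passing to limits, $\Phi_{\mathsf M}(f,h)\in\mathcal W$ whenever $f\in\mathcal W$ and $h\in\mathcal W\cup\{Q_1,\dots,Q_K\}$.

*Step 1: breaking the symmetry.* Let $T(f;g,h)$ be trilinear and symmetric in $g,h$. Suppose a vector space contains $T(f;f,h)$ for all its elements $f,h$. By polarization it contains

$$T(f;g,h)+T(g;f,h),\qquad T(f;g,h)+T(h;f,g),\qquad T(g;f,h)+T(h;f,g).$$

Adding the first two and subtracting the third shows that it contains $T(f;g,h)$. In particular,

$$f(t)\int_0^t\mathsf M[gh]\,d\tau\in\mathcal W\qquad\text{for all }f,g,h\in\mathcal W.$$

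*Step 2: removing time.* Taking $\mathsf M=\mathsf E$ and $g=h=1$ shows that $\mathcal W$ is closed under multiplication by $t$. By the Weierstrass theorem it is closed under multiplication by every continuous function of $t$.

Let $\mathcal V$ consist of the time-independent trajectories $h$ such that $\chi h\in\mathcal W$ for every continuous $\chi(t)$ vanishing near $0$. This space is closed, is stable under multiplication by coefficients, and contains $1,z_1,\dots,z_m$.

Let $f,h\in\mathcal V$, let $\chi$ vanish on $[0,2t_0]$, and put $\xi(t)=\max(t-t_0,0)$. Then

$$\Phi_{\mathsf H}(\xi f,\xi h)=\Big(\xi\int_0^t\xi^2\Big)f\,\mathsf H[fh],\qquad\Phi_{\mathsf H}(\xi f,Q_a)=\Big(\xi\int_0^t\xi\Big)f\,\mathsf H[fQ_a].$$

Both prefactors are positive on $[2t_0,1]$, so $\chi$ is a continuous multiple of each. Hence $f\,\mathsf H[fh]$ and $f\,\mathsf H[fQ_a]$ lie in $\mathcal V$. Apply Step 1 to the first and polarize the second. For all $f,g\in\mathcal V$ we obtain

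$$f\,\mathsf Hg\in\mathcal V,\tag{9}$$

$$f\,\mathsf H[gQ_a]+g\,\mathsf H[fQ_a]\in\mathcal V.\tag{10}$$

Step 1 cannot separate the two terms of (10), because $Q_a$ need not lie in $\mathcal V$. The next two steps separate them.

*Step 3: linear functions are multipliers.* Let $y=\langle u,x\rangle\in\mathcal V$, with $\|u\|$ bounded over instances. We claim that $fy\in\mathcal V$ for every $f\in\mathcal V$.

By (9) and induction, $\mathsf H^jy\in\mathcal V$ and $f\,\mathsf H^jy\in\mathcal V$ for all $j\ge1$. Put $\Sigma=\mathbb E[xx^\top]$ and $\lambda=2\kappa^2$, so that $0\preceq\Sigma\preceq\lambda I$. Define

$$y_N=(I-\mathsf H/\lambda)^Ny=\big\langle(I-\Sigma/\lambda)^Nu,\,x\big\rangle .$$

The difference $y-y_N$ is a combination of the $\mathsf H^jy$ with $j\ge1$, so $f(y-y_N)\in\mathcal V$. On every instance,

$$\|y_N\|_{L^2(\mu)}^2\le\|u\|^2\max_{0\le s\le\lambda}s(1-s/\lambda)^{2N}\le\frac{\lambda\|u\|^2}{2N}.$$

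This needs no lower bound on the spectrum of $\Sigma$. By (1), the $y_N$ are bounded in every norm $\|\cdot\|_q$, uniformly in $N$. Interpolation gives $y_N\to0$ in all these norms, which proves the claim.

*Step 4: rewards.* Taking $f=g=1$ in (10) gives $\mathsf HQ_a\in\mathcal V$. This is a linear function with a bounded coefficient vector, so $g\,\mathsf HQ_a\in\mathcal V$ by Step 3. Subtracting this from (10) with $f=1$ gives

$$\mathsf H[gQ_a]\in\mathcal V\qquad\text{for all }g\in\mathcal V.\tag{11}$$

*Step 5: regular functions.* As in [18], we replace nonlinearities by polynomials. Suppose $z_1,\dots,z_k\in\mathcal V$. By Step 3, every polynomial in them lies in $\mathcal V$. We claim that $\varphi(z_1,\dots,z_k)\in\mathcal V$ for any instance-dependent $m$-regular $\varphi$.

The functions $P(z)e^{-\|z\|}$, with $P$ a polynomial, are dense in $C_0(\mathbb R^k)$. Indeed, suppose a finite signed measure $\nu$ annihilates them. The Fourier transform of $e^{-\|z\|}\nu$ is analytic near $\mathbb R^k$ and has all derivatives zero at the origin, so $\nu=0$.

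The functions $\varphi(z)e^{-\|z\|}$ with $\varphi$ $m$-regular form a precompact subset of $C_0(\mathbb R^k)$, by the Arzelà–Ascoli theorem. So for each $\delta'>0$ there is a finite set of polynomials such that every $m$-regular $\varphi$ satisfies $|\varphi-P|\le\delta'e^{\|z\|}$ for one of them.

Choosing $P$ from a finite set according to the instance gives an element of $\mathcal V$. By (1), $e^{\|z\|}$ is bounded in every norm $\|\cdot\|_q$. Letting $\delta'\to0$ proves the claim.

*Step 6: conclusion.* By (2),

$$z_k=\mathsf H[\varphi_{k0}(z_{<k})]+\sum_a\mathsf H[\varphi_{ka}(z_{<k})\,Q_a].$$

Step 5, (9) and (11) show by induction that every $z_k$ lies in $\mathcal V$, and hence so does $\psi(z)$. Choose $\chi$ with $\chi(1)=1$, approximate $\chi\psi(z)\in\mathcal W$ by a finite combination, and evaluate at $t=1$. ∎

### Proof of Theorem 6

Apply Lemma 5 with $\delta=\varepsilon/3$ and set $L=2k$. By Lemma 4, for rapidly decreasing scales each $h_i$ is as close as we wish to $\langle\beta_i,\bar{\mathbf p}\rangle$, with $\beta_i$ independent of the instance.

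The $c_i$ are bounded, so we can arrange that $\beta=\sum_ic_i\beta_i$ satisfies

$$\|\langle\beta,\bar{\mathbf p}(1)\rangle-\psi(z)\|_{L^2(\mu)}\le2\varepsilon/3 .$$

Once the scales are fixed, $\|\beta\|\le R$ for a constant $R$. By Proposition 3, a large enough $C$ ensures $\mathbb E\|\mathbf p-\bar{\mathbf p}(1)\|_{L^2(\mu)}^2\le(\varepsilon/3R)^2$. The triangle inequality finishes the proof. ∎

### Proof of Theorem 7

We use the standard guarantee for projected subgradient descent [20]. Take $n$ i.i.d. convex $G$-Lipschitz losses on a ball of radius $R$, start at its centre, and use step size $R/(G\sqrt n)$. Then the averaged iterate has expected excess loss at most $RG/\sqrt n$.

Conditionally on Step 1, the losses in Step 2 are i.i.d. Since $\|\mathbf p(x)\|\le M\sqrt{J_L}$, their Lipschitz constant does not depend on the instance.

(a) Averaging (4) over the action and reward gives

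$$\Lambda_x(s)=-\langle Q(x),s\rangle+\sqrt K\operatorname{dist}(s,\Delta).$$

Since $\|Q(x)\|\le\sqrt K$ and $\pi(x)\in\Delta$,

$$-\langle Q(x),\Pi s\rangle\ \le\ \Lambda_x(s)\ \le\ -\langle Q(x),\pi(x)\rangle+2\sqrt K\,\|s-\pi(x)\|.$$

Apply Theorem 6 to each $\pi_a$ with accuracy $\varepsilon/(4K)$, and enlarge $R$ by a factor $\sqrt K$. By the right inequality, some admissible $\beta$ has expected loss at most $-V(\pi)+\varepsilon/2$.

For large $C$, the expected loss of $\bar\beta$ is therefore at most $-V(\pi)+\varepsilon$. By the left inequality it is at least $-\mathbb E\,V(\hat\pi)$. Each of the first $2n$ rounds contributes regret at most one.

(b) The logarithmic loss is 1-Lipschitz in the logit. For the squared loss, $\|\psi(z)\|_2$ is bounded in terms of $m,\kappa,K$. In either case, Theorem 6 with a small enough accuracy gives an admissible $\beta$ whose expected loss is within $\varepsilon/2$ of that of $\psi(z)$.

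Apply the guarantee above to the loss multiplied by $K$ on rounds where the action is played, and by zero otherwise. For large $C$ the excess is at most $\varepsilon/2$. ∎

### Proof of Proposition 8

Run the Euler scheme for (5) with $N$ steps, in all layers at once. It satisfies (6) and (7), with $1/N$ in place of $\gamma+\sqrt{d/n}$. So it converges to the limit network as $N\to\infty$, uniformly over problems.

By induction on the step and the layer, each of its weights is a bounded constant plus a bounded combination of linear functions $z_k$ of the form (2). Each of its outputs is obtained from these by a bounded number of sums, products and clippings, so it is a regular function of them. There is one $z_k$ per synapse and step, and this number does not depend on the problem. ∎

### Proof of Corollary 9

(a) Suppose a gradient learner has already computed $y_j=x_{i_j}$ for all $j<l$. Then

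$$\mathbb E\Big[x\;y_1\cdots y_{l-1}\Big(2k\big(Q_1-\tfrac12\big)-\sum_{j<l}y_1\cdots y_j\Big)\Big]$$

is the $i_l$-th standard basis vector, because the factor multiplying $x$ is $x_{i_l}$ plus parities of degree at least two. This expression has the form (2).

So a gradient learner whose size depends only on $k$ recovers $x_{i_1},\dots,x_{i_k}$ from zero initial vectors. Both $Q_1$ and an optimal policy are functions of these $k$ bits, and their multilinear extensions are regular. Apply Theorem 7.

(b) Condition on the space, and let $S$ be its orthogonal projection onto the span of the parities of degree $k$. Then $\dim S\le N$, and the squared error is at least

$$\frac1{4k^2}\operatorname{dist}^2(x_{i_1}\cdots x_{i_k},\,S).$$

The $\binom dk$ parities of degree $k$ are orthonormal, so the squared norms of their projections onto $S$ sum to at most $N$. Averaging over the indices gives the bound. ∎

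## Appendix B. List of Notation

| Symbol | Explanation |
|---|---|
| $d,\ \mu,\ \kappa$ | Context dimension, distribution and sub-Gaussian constant |
| $K,\ Q_a,\ V(\pi)$ | Number of actions, mean reward, value of a policy |
| $m,\ z_k,\ \psi$ | Size, linear features and output of a gradient learner |
| $L,\ J_l,\ B,\ M$ | Depth, layer width, gates per neuron, clipping level |
| $A,\ \alpha,\ \eta,\ \rho_l$ | Initial weights, learning rates, layer scale |
| $n,\ R$ | Rounds per training phase, radius of the output weights |
| $p,\ \bar p$ | Output of a neuron and of its limit |
| $\mathsf E,\ \mathsf H,\ \mathsf H_B$ | Mean, linear-kernel and gate-kernel operators |
| $\Phi_{\mathsf M},\ F_k$ | Synaptic operation and the spaces it generates |
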